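# THE WORST-CASE ABSTRACTION SIZE OF POKER WITH BOARDS, UP TO A LOGARITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A poker solver must decide how many buckets to give the private hands. Exact computation on small one-card games suggested that intransitivity of the showdown governs the answer, and left open what happens when the showdown comes from boards and blockers. We determine the worst-case answer over decks of every size, up to a logarithm.

One seat is abstracted, the opponent is unrestricted, and the deal is independent apart from card removal. One partition into $K$ buckets serves decisions with $d$ free action probabilities in total. Constants depend on $d$, the betting tree, the stakes, the hand size, and the probability that an independent deal is legal.

With an arbitrary showdown, the worst-case loss of the best partition is $\Theta(K^{-1/2-1/d})$. Suppose instead that every complete board ranks the hands, as in hold'em, and that at most $R$ different boards can appear between each of these decisions and the end of the betting. The worst-case loss is then $\sqrt{\min(R,K)}\,K^{-1-1/d}$, up to a factor $O(\log K)$. Up to logarithms, a call-or-fold decision therefore needs in the worst case $\epsilon^{-1/2}$ buckets in the last betting round and $\min(R^{1/4}\epsilon^{-1/2},\epsilon^{-2/3})$ earlier. Cycles are not needed for a large requirement: eighteen runouts can force a lossless abstraction to have size linear in the deck while the relation "is a favourite against" stays transitive.

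## 1 INTRODUCTION

Card abstraction trades accuracy for size, and the number of buckets is usually tuned by trial. Existing guarantees bound the loss of an abstraction in terms of how different the merged hands are (Gilpin & Sandholm, 2007; Kroer & Sandholm, 2014; 2016). They do not say how much accuracy $K$ buckets can buy.

Anonymous (2027) asked for the minimum directly. That paper defines the *width*, the fewest buckets that preserve the equilibrium value, and computes it in one-card poker. With one bet, ordered decks of 3 to 40 cards need at most three buckets, while one tournament on seven cards needs seven. It suggests that blockers and competing draws raise the requirement in real poker for the same reason. It leaves this as a hypothesis, because real showdowns are generated by boards and its tournaments are arbitrary.

We settle the worst-case form of this question, up to a logarithm, in a model that contains heads-up hold'em. Draws do raise the requirement. If nobody bets after they are dealt, however, no combination of draws and blockers is as hard as an arbitrary tournament. The tournament rate returns when the opponent can see one of many boards and then bet.

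Our contributions are as follows. Throughout, $d$ and the parameters of Section 3 are fixed, and one seat plays against an unrestricted opponent.

- **We bound the loss independently of the number of hands.** With $K$ buckets serving $d$ free action probabilities, the loss is $O(K^{-1/2-1/d})$. If boards rank the hands and there are at most $R$ future boards, it is also $O(\sqrt R\,K^{-1-1/d}\log K)$, however many runouts follow the last bet (Theorem 4.2).
- **We prove matching lower bounds for every $d$, $K$ and $R$.** They match the first bound up to a constant, and the smaller of the two up to $\log K$ (Theorem 4.3). In the one-bet tournament game of Anonymous (2027), the worst-case number of buckets for loss $\epsilon$ is $\Theta(\epsilon^{-2/3})$.
- **We draw two consequences.** Exact width can be linear in the deck without any cycle of favourites (Corollary 4.5). With $n$ equally likely hands ranked by boards, the worst-case cost of never randomizing is $\sqrt{\min(R,n)}/n$, up to $\log n$ (Corollary 4.6).

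## 2 RELATED WORK

**Lossless and bounded abstraction.** Gilpin & Sandholm (2007) merge isomorphic hands. Kroer & Sandholm (2014; 2016) bound the loss through payoff and probability errors, and Čermák et al. (2018) refine an abstraction until it meets a target loss. Our notions of width and approximate width come from Anonymous (2027). Rounding each action probability to the nearest grid point gives the elementary bound $O(K^{-1/d})$. We know of no earlier matching upper and lower bounds for this problem.

**Purification.** Diffuse private information can replace randomization (Aumann et al., 1983). Farina & Sandholm (2022) describe the amount of randomization that poker needs as a long-standing question. They measure the *price of determinism* in river endgames and find it small. Corollary 4.6 bounds this price as the number of hands grows.

**Discrepancy.** We use the Gram–Schmidt walk of Bansal et al. (2018), which is a constructive form of Banaszczyk's (1998) theorem. Bounding discrepancy through a matrix factorization is standard, as is the logarithmic factorization of a total order (Matoušek et al., 2020). Our factor $\sqrt R\log K$ parallels the bound of Spencer et al. (2001) for $R$ permutations. The exponent $1/2+1/d$ from sampling inside small cells is familiar in approximation theory (Makovoz, 1996). Arieli & Babichenko (2017) connect discrepancy to equilibria on a grid in many-player games, and use observing players to detect rounding errors. Our lower bounds must exclude every choice of $K$ bucket strategies, on a grid or not, with only bets, folds and showdowns as payoffs.

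**Intransitivity from orders.** Hold'em hands do form cycles (Bartholdi & Mikhailov, 2023). Every tournament is the majority relation of some orders (McGarvey, 1953), but on $n$ cards the attainable margin can be as small as order $n^{-1/2}$ (Alon, 2002). The direction of each comparison therefore says little about its strength.

## 3 PRELIMINARIES

**The game family.** A *card game* has two players and is zero-sum. Each player has a finite set of hands, each hand being a set of at most $q$ cards. Chance draws hands $h\sim p$ and $h'\sim p'$ and a complete board $\beta\sim\pi$ independently. There are finitely many boards, and each uses a possibly empty set of cards. The deal is conditioned on no card being used twice, an event of probability at least $1/\Lambda$.

Play follows a finite betting tree with at most $L$ leaves, and all actions are public. An internal node belongs to a player or is a *dealing node*, which has one child and reveals a fixed function of $\beta$. Dealing nodes after which nobody acts are deleted. The unrevealed part of the board is the *runout*.

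A fold leaf pays player 1 a constant. A showdown leaf with stake $s$ pays $s\,S_\beta(h,h')$, where $S_\beta\in[-1,1]$. All constants and stakes are at most $\Delta$ in absolute value. We call $L,\Delta,q,\Lambda$ the *parameters*. They bound neither the number of hands nor the number of boards.

**Definition 3.1 (Ranked game).** A card game is *ranked* if $S_\beta(h,h')=\operatorname{sgn}(\varphi_\beta(h)-\varphi_\beta(h'))$ for some real functions $\varphi_\beta$.

Heads-up hold'em with any finite betting tree is ranked, with $q=2$ and $\Lambda=2$.

A *public state* is a node together with the values revealed on the way to it. A *decision* is a public state of player 1, the restricted seat. Either seat may be called player 1. We represent a decision with $j+1$ actions as a chain of $j$ binary choices.

**Definition 3.2 (Dimension and future boards).** The *dimension* $d$ of a set $\mathcal D$ of decisions is its total number of binary choices. The set has *at most $R$ future boards* if, for every $v\in\mathcal D$ and every leaf below $v$, at most $R$ public states at that leaf extend $v$.

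In the last betting round $R=1$, however many cards are still to come. On the turn in hold'em $R=48$.

**Definition 3.3 (Loss and width).** For a partition $P$ of player 1's hands, consider the pure plans that are constant on each block at every decision of $\mathcal D$. Let $V(P)$ be the most player 1 can guarantee by mixing these plans. With $v^\star$ the value of the game, put
$$\operatorname{loss}_K=v^\star-\max_{|P|\le K}V(P),\qquad w_\epsilon=\min\{K:\operatorname{loss}_K\le\epsilon\}.$$

For one decision, $w_0$ is the label-class width of Anonymous (2027). For all facing decisions together it is their joint width.

**The one-bet game.** This is the forced-check, raise-free game of that paper. The players ante one unit and receive distinct uniform cards from one deck. Player 2 checks or bets one unit, and player 1 answers a bet by calling or folding.

## 4 MAIN RESULTS

Table 1: Worst-case order of $w_\epsilon$ for fixed $d$ and parameters. The first two rows hold up to a logarithmic factor and the last up to a constant.

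| Showdown | $d=1$ | general $d$ |
|---|---|---|
| ranked, last betting round | $\epsilon^{-1/2}$ | $\epsilon^{-d/(d+1)}$ |
| ranked, $R$ future boards | $\min\{R^{1/4}\epsilon^{-1/2},\ \epsilon^{-2/3}\}$ | $\min\{(\sqrt R/\epsilon)^{d/(d+1)},\ \epsilon^{-2d/(d+2)}\}$ |
| arbitrary | $\epsilon^{-2/3}$ | $\epsilon^{-2d/(d+2)}$ |

The upper bounds round a strategy so that the errors made on different hands cancel.

**Theorem 4.1 (Rounding).** *Fix a behavioral strategy of player 1, a set $\mathcal D$ of decisions, and integers $k\ge2$, $g\ge1$. Call a hand light if $p(h)\le1/k$. The binary-choice probabilities of the light hands in $\mathcal D$ can be rounded to multiples of $1/g$ so that the payoff against every opponent strategy changes by at most*
$$\frac{\Lambda\Delta L^2}{2g\sqrt k}.$$
*If the game is ranked and $\mathcal D$ has at most $R$ future boards, there is also a rounding for which the change is at most*
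$$5\cdot2^q\Lambda\Delta L^{5/2}\,\frac{\sqrt R\,\lceil\log_2 2k\rceil}{gk}.$$

*Proof.* See Appendix A. Independent rounding gives the first bound. For the second, each ranking nearly factors through vectors whose norms have product $O(\log k)$. Blockers cost a factor $2^q$, and averaging over runouts costs nothing. A board that is shown must be balanced separately, which accounts for $\sqrt R$. □

**Theorem 4.2 (Upper bounds).** *There is a constant $C$, depending only on the parameters, with the following property. If $\mathcal D$ has dimension $d\ge1$ and $K\ge2^{d+1}$, then*
$$\operatorname{loss}_K\le C\,K^{-1/2-1/d}.$$
*If the game is ranked and $\mathcal D$ has at most $R$ future boards, then also*
$$\operatorname{loss}_K\le C\sqrt R\;K^{-1-1/d}\log K.$$

*Proof.* Round an optimal strategy with $k=\lfloor K/2\rfloor$ and $g=\lfloor(K/2)^{1/d}\rfloor-1\ge K^{1/d}/6$. Fewer than $k$ hands are not light, and each gets its own bucket. Group the light hands by their rounded probabilities, which gives at most $(g+1)^d\le K/2$ further buckets.

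Before the deal, draw an action independently for each bucket at each decision in $\mathcal D$, and for each hand at each other decision. This is an admissible mixture with the same payoffs as the rounded strategy. □

The same proof allows a separate partition at every decision simultaneously. Round all decisions, and let $d+1$ be the largest number of actions at any one of them.

**Theorem 4.3 (Lower bounds).** *For every $d\ge1$ there is $c_d>0$ such that, for all $K,R\ge1$, the following games exist. Each has one-card hands and a set $\mathcal D$ of dimension $d$.*

*(a) One of $d$ public flops is dealt, and the one-bet game is played with a tournament depending on the flop. Here $\operatorname{loss}_K\ge c_dK^{-1/2-1/d}$.*

*(b) The tree is the same, but the game is ranked, with eighteen runouts per flop. Here $\operatorname{loss}_K\ge c_dK^{-1-1/d}$.*

*(c) The game is ranked, has a uniform deck and two betting rounds, and $\mathcal D$ has at most $R$ future boards. Here $\operatorname{loss}_K\ge c_d\sqrt{\min(R,K)}\,K^{-1-1/d}$.*

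*(d) The game is ranked, with one betting round and separate non-uniform ranges. The set $\mathcal D$ is a single choice between checking and any $d$ prescribed distinct bet sizes. Here $\operatorname{loss}_K\ge cK^{-1-1/d}$, where $c>0$ depends only on the sizes.*

*The games in (a)–(c) have parameters $L=4$, $\Delta=3$, $q=1$, $\Lambda=2$.*

*Proof.* See Section 5 and Appendix A. □

**Corollary 4.4 (The worst-case rate).** *Fix $d$, and parameters at least those of Theorem 4.3(a)–(c). For $K\ge2^{d+1}$, the supremum of $\operatorname{loss}_K$ over card games is $\Theta(K^{-1/2-1/d})$. Over ranked games with at most $R$ future boards,*
$$c\,\frac{\sqrt{\min(R,K)}}{K^{1+1/d}}\ \le\ \sup\operatorname{loss}_K\ \le\ C\,\frac{\sqrt{\min(R,K)}}{K^{1+1/d}}\,\log K,$$
*with $c,C>0$ independent of $K$ and $R$.*

Solving Theorems 4.2 and 4.3 for $K$ gives Table 1. They also quantify the cost of sharing one partition. In the games of part (a), each decision alone needs $O(\epsilon^{-2/3})$ buckets, while the $d$ decisions together can need order $\epsilon^{-2d/(d+2)}$.

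**Corollary 4.5 (Linear width without cycles).** *For infinitely many $n$ there is a ranked one-bet game on $n$ cards, with eighteen runouts, whose width is at least $(n-1)/26$. Its deck has three tiers. Every card is a favourite against each card of a lower tier and even against each card of its own tier.*

**Corollary 4.6 (Price of determinism).** *Consider a ranked game in which $p(h)\le1/n$ for every hand, $n\ge2$, and player 1's decisions have at most $R$ future boards. Some pure strategy loses at most $C\min\{n^{-1/2},\ \sqrt R\log n/n\}$, with $C$ depending only on the parameters. Conversely, for every $R$ and infinitely many $n$, there is such a game with the parameters of Theorem 4.3(c) in which every pure strategy loses at least $c\sqrt{\min(R,n)}/n$, for an absolute $c>0$.*

Corollaries 4.5 and 4.6 are proved at the end of Appendix A.

## 5 CONSTRUCTIONS

The four lower bounds share one design. A set $X$ of cards is indifferent between its actions in equilibrium, yet must mix with prescribed probabilities that fill a grid. Opposing cards called *testers* punish any departure from the grid.

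**The target.** Let $M$ be the least power of two with $m=M^d\ge2K$. Then $m$ is even and $m\le2^{d+1}K$. Put $W=\{0,\dots,M-1\}^d$ and $\xi_i(w)=w_i/(M-1)$.

Fix a coordinate $i$. Let $b_w=1$ if $w_i\ge M/2$ and $b_w=0$ otherwise. Obtain $\tilde w$ from $w$ by replacing $w_i$ with $2w_i-(M-1)b_w$. This rotates the binary digits of $w_i$, so $w\mapsto\tilde w$ is a permutation, and
$$2\xi_i(w)-\xi_i(\tilde w)=b_w.$$

Let $X=W\times\{1,2,3\}$, a set of three *layers*, and let $A=\{a_w:w\in W\}$ be a set of *anchor* cards. The *target* is $x^\star_{w,\ell}=\xi_i(w)$ on $X$ and $x^\star=1$ on $A$. It averages $1/2$ on each layer.

**The tests.** For each $w$ define four linear forms, which we identify with their coefficient vectors:
$$E_{1,w}\,x=x_{w,1}-x_{w,2},\qquad E_{2,w}\,x=x_{w,2}-x_{w,3},\qquad E_{3,w}\,x=x_{w,3}-x_{w,1},$$
$$E_{4,w}\,x=x_{w,1}+x_{w,2}-x_{\tilde w,3}-\kappa_w\,x_{a_w}.$$
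With $\kappa_w=b_w$ they all vanish at $x^\star$. With $\kappa_w=2b_w-1$ they all vanish at $2x^\star-1$. For fixed $f$, the forms $E_{f,w}$ have disjoint supports. We write $E^X_{f,w}$ for the form without its anchor term.

**Lemma 5.1 (Few buckets fail the tests).** *Every $\delta\in\mathbb R^X$ satisfies $\sum_{f,w}|E^X_{f,w}\delta|\ge\sum_w|\delta_{w,3}|$. If a map $\chi:W\to\mathbb R^d$ takes at most $K$ values, then $\sum_{i,w}|\chi_i(w)-\xi_i(w)|\ge m/(4M)$.*

*Proof.* We have $(E^X_{4,w}+E^X_{3,w}-E^X_{2,w})\delta=2\delta_{w,3}-\delta_{\tilde w,3}$. Sum absolute values and use that $w\mapsto\tilde w$ is a permutation.

For the second claim, each value of $\chi$ is at sup-distance less than $1/(2M)$ from at most one grid point. So at least $m-K\ge m/2$ indices $w$ contribute at least $1/(2M)$ each. □

**Lemma 5.2 (Testers punish).** *Let $U(x,y)$ be affine in player 1's action probabilities $x$ and in a vector $y$ ranging over a unit cube. Let $(x^\star,y^\star)$ be a saddle point. Suppose some coordinates of $y$ form disjoint pairs $(t^+,t^-)$ on which $y^\star\in[\theta,1-\theta]$, with $\theta>0$. For $\delta=x-x^\star$ write*
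$$\frac{\partial U}{\partial y_{t^+}}-\frac{\partial U}{\partial y_{t^-}}=F_t(\delta)+F'_t(\delta),$$
*where $F_t$ collects the terms of cards in $X$ and $F'_t$ those of other cards. If $\sum_t|F'_t(\delta)|\le C_0\,(U(x^\star,y^\star)-U(x,y^\star))$ for all $x$, then*
$$U(x^\star,y^\star)-\min_yU(x,y)\ \ge\ \min(\theta,1/C_0)\sum_t|F_t(\delta)|.$$

*Proof.* The difference has no constant term, because both derivatives vanish at $x^\star$. Put $\eta=\min(\theta,1/C_0)$, and move $y^\star_{t^\pm}$ by $\mp\eta\operatorname{sgn}(F_t+F'_t)$. The payoff becomes
$$U(x,y^\star)-\eta\sum_t|F_t+F'_t|\ \le\ U(x^\star,y^\star)-\eta\sum_t|F_t|.\qquad□$$

A tester can examine $r$ forms at once by adding them with signs. The next lemma, a standard bound of the type due to Kashin (1977), shows that this gains a factor of order $\sqrt r$.

**Lemma 5.3 (Signs).** *For every $r$ there are $u_1,\dots,u_{64r}\in\{\pm1\}^r$ such that $\frac1{64r}\sum_j|\langle u_j,e\rangle|\ge\|e\|_1/(4\sqrt r)$ for all $e\in\mathbb R^r$.*

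**The test matrix.** Let $r$ divide $m$. Split $W$ into blocks $B$ of size $r$, and use one sign vector $u\in\{\pm1\}^r$ on every block. Take $r$ testers for each triple $(f,B,\pm)$, which makes $8m$ testers. Give such a tester $t$ the column
$$T(\cdot,t)=\pm\sum_{w\in B}u(w)E_{f,w}$$
on $X\cup A$. Put $T(t,c)=-T(c,t)$, and set all other entries on the deck to zero. Pair the testers of $(f,B,+)$ with those of $(f,B,-)$. Paired columns cancel.

**Lemma 5.4 (Runouts implement the tests).** *If every $\kappa_w\in\{0,\pm1\}$, then $T/8$ is the average of the sign matrices of sixteen total orders of the deck.*

Lemmas 5.3 and 5.4 are proved in Appendix A.

**Assembly.** For each of parts (a)–(c) and each coordinate $i$, Appendix A builds a game in which player 1's strategy reduces to call probabilities $x$. It shows that $x$ loses at least
$$c\,\frac{\sqrt r}{m^2}\sum_w|x_{w,3}-\xi_i(w)|,\tag{1}$$
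with $c>0$ absolute. Here $r=m$ in (a), $r=1$ in (b), and $r\ge\min(R,m)/128$ in (c).

Let a uniform public flop choose $i$, and let $\mathcal D$ consist of the $d$ resulting call-or-fold decisions. The loss of a strategy is its average loss over the flops. With $K$ buckets, the $d$-tuple of call probabilities of a card takes at most $K$ values. Lemma 5.1 then gives
$$\operatorname{loss}_K\ \ge\ \frac{c\sqrt r}{4d\,mM}.$$
Since $M=m^{1/d}$ and $2K\le m\le2^{d+1}K$, parts (a)–(c) follow. In part (d), the $d$ bet sizes take the place of the flops.

## 6 CONCLUSION

For fixed parameters, two numbers govern the worst-case bucket count of a ranked game, up to a logarithm. The number of action probabilities that a bucket must fix sets the exponent. The number of boards on which play can continue moves the rate from $\epsilon^{-d/(d+1)}$ to the tournament rate $\epsilon^{-2d/(d+2)}$. Blockers affect only the constant in the upper bound, and cycles are not needed for the lower bound. Whether the logarithm can be removed remains open.

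## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. No result relies on computation. The proofs are given in full, apart from the cited results stated in Appendix A, and have not been machine-checked.

## A TECHNICAL PROOFS

### A.1 Rounding

**Theorem A.1 (Bansal et al., 2018; Theorem 1.3 of the arXiv version).** *Given vectors $\nu_h$ of Euclidean norm at most 1 and numbers $\zeta^0_h\in[-1,1]$, there are random signs $\zeta_h$ such that $Z=\sum_h(\zeta_h-\zeta_h^0)\nu_h$ satisfies $\mathbb E e^{\langle\theta,Z\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$.*

Expanding at $\theta=0$ gives $\mathbb E\langle\theta,Z\rangle^2\le40\|\theta\|^2$.

Write a public state at a leaf $z$ as $(z,\omega)$, where $\omega$ is the set of boards consistent with what was revealed. States of probability zero are ignored. Define
$$Q_{z,\omega}(h,h')=\mathbb E_\beta\big[\mathbf 1\{h,h',\beta\text{ are pairwise disjoint}\}\cdot\text{payoff at }z\ \big|\ \beta\in\omega\big].$$

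**Lemma A.2 (Factorization).** *In a ranked game, let $J=\lceil\log_22k\rceil$. For each $(z,\omega)$ we can write*
$$Q_{z,\omega}(h,h')=\langle\alpha(h),\alpha'(h')\rangle+Q'(h,h'),$$
*where $\|\alpha(h)\|\le1$, $\|\alpha'(h')\|\le2^q\Delta J$, and $\mathbb E_{h'\sim p'}|Q'(h,h')|\le\Delta/k$ for every $h$.*

*Proof.* Fix a board $\beta$. For $j=1,\dots,k-1$, mark the least number $\theta$ with $\Pr_{h'\sim p'}[\varphi_\beta(h')\le\theta]\ge j/k$. The marked points and the open intervals they leave form at most $2k-1$ cells. Each open cell has probability at most $1/k$.

Comparing two hands by their cells gives the true showdown unless both lie in the same open cell. For fixed $h$, the error is therefore at most 1 on a set of opposing hands of probability at most $1/k$, and zero elsewhere. These errors make up $Q'$.

Label the cells, in increasing lexicographic order, by strings in $\{\pm1\}^J$. The comparison of labels $\sigma$ and $\sigma'$ equals
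$$\sum_{l=1}^J\mathbf 1\{\sigma_{<l}=\sigma'_{<l}\}\,\frac{\sigma_l-\sigma'_l}2 .$$
Its $l$-th term is the inner product of the unit vectors $\mathbf e_{\sigma_{<l}}\otimes(\sigma_l,1)/\sqrt2$ and $\mathbf e_{\sigma'_{<l}}\otimes(1,-\sigma'_l)/\sqrt2$. So the comparison is an inner product of two vectors of norm $\sqrt J$.

For card removal, use
$$\mathbf 1\{h\cap h'=\emptyset\}=\sum_{I}\mathbf 1\{I\subseteq h\}\cdot(-1)^{|I|}\mathbf 1\{I\subseteq h'\}.$$
This is an inner product of two vectors of norm at most $2^{q/2}$. Tensor the two factorizations, and replace a hand's vector by zero if the hand meets $\beta$. At a fold leaf, omit the comparison.

Finally take the direct sum over $\beta\in\omega$, with weight $\sqrt{\pi(\beta\mid\omega)}$ on both sides. This averages the inner products and preserves both norm bounds. Multiply by the stake or the fold payoff, and rescale so that $\|\alpha\|\le1$. □

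*Proof of Theorem 4.1.* We round the binary choices of $\mathcal D$ one at a time. Let $v$ be the current one, and let $\pi(v)$ be the probability under $\pi$ of the values revealed there. The tree has fewer than $L$ binary choices, so $\sum_v\pi(v)\le L$.

Change the probability of hand $h$ at $v$ by $\delta_h$, with $\delta_h=0$ unless $h$ is light. The product of player 1's probabilities on the way to a leaf state $(z,\omega)$ below $v$ changes by $\delta_h\,\mu_{z,\omega}(h)$. Here $|\mu_{z,\omega}|\le1$, and $\mu_{z,\omega}$ does not depend on $\delta$. Player 2's corresponding product lies in $[0,1]$. Against every opponent strategy, the payoff therefore changes by at most
$$\Lambda\sum_{(z,\omega)\text{ below }v}\pi(\omega)\;\mathbb E_{h'\sim p'}\Big|\sum_hp(h)\,\delta_h\,\mu_{z,\omega}(h)\,Q_{z,\omega}(h,h')\Big|.\tag{2}$$
This expression does not involve the opponent's strategy, so it suffices to bound its expectation under a random rounding. Note that $\sum_{(z,\omega)}\pi(\omega)\le L\pi(v)$.

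*First bound.* Round each light hand independently and without bias to an adjacent grid point. Then $\operatorname{Var}\delta_h\le1/(4g^2)$, and $\sum_{h\text{ light}}p(h)^2\le1/k$. The inner sum in (2) has expected absolute value at most $\Delta/(2g\sqrt k)$. Some outcome therefore makes (2) at most $\Lambda\Delta L\pi(v)/(2g\sqrt k)$. Sum over $v$.

*Second bound.* Apply Lemma A.2 at each leaf state, and for light $h$ put
$$\nu_h=k\,p(h)\bigoplus_{(z,\omega)}\sqrt{\frac{\pi(\omega)}{L\pi(v)}}\;\mu_{z,\omega}(h)\,\alpha_{z,\omega}(h).$$
Then $\|\nu_h\|\le1$. Write the current probability of $h$ as $(j_h+(1+\zeta^0_h)/2)/g$, with $j_h\in\{0,\dots,g-1\}$ and $\zeta_h^0\in[-1,1]$. Replace $\zeta^0_h$ by the sign $\zeta_h$ from Theorem A.1. Thus $\delta_h=(\zeta_h-\zeta_h^0)/(2g)$ and $|\delta_h|\le1/g$.

The factored part of the inner sum in (2) equals
$$\frac1{2gk}\sqrt{\frac{L\pi(v)}{\pi(\omega)}}\;\big\langle Z_{z,\omega},\,\alpha'_{z,\omega}(h')\big\rangle,$$
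where $Z_{z,\omega}$ is the corresponding block of $Z$. The inner product has expected absolute value at most $\sqrt{40}\,2^q\Delta J$. For each leaf $z$, Cauchy–Schwarz gives $\sum_\omega\sqrt{\pi(\omega)}\le\sqrt{R\pi(v)}$. So the factored parts contribute at most
$$\sqrt{10}\cdot2^q\Lambda\Delta J\,L^{3/2}\sqrt R\;\pi(v)/(gk)$$
to the expectation of (2). The remainders $Q'$ contribute at most $\Lambda\Delta L\pi(v)/(gk)$. Choose an outcome no worse than the expectation, sum over $v$, and use $\sqrt{10}+1<5$. □

### A.2 Signs and orders

*Proof of Lemma 5.3.* Choose the $u_j$ independently and uniformly. For a unit vector $e$ we have $\mathbb E\langle u,e\rangle^2=1$ and $\mathbb E\langle u,e\rangle^4\le3$. Hölder's inequality gives $\mathbb E|\langle u,e\rangle|\ge1/\sqrt3$.

We use two standard facts (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9). The expected largest shortfall of an empirical mean over a function class is at most twice the expected Rademacher complexity of the class. Composing with a 1-Lipschitz function does not increase that complexity. With independent signs $\varepsilon_j$, they give
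$$\mathbb E\sup_{\|e\|_2=1}\Big(\mathbb E|\langle u,e\rangle|-\frac1{64r}\sum_j|\langle u_j,e\rangle|\Big)\le2\,\mathbb E\Big\|\frac1{64r}\sum_j\varepsilon_ju_j\Big\|_2\le\frac14 .$$
Since $1/\sqrt3-1/4>1/4$, some choice has empirical mean at least $\|e\|_2/4\ge\|e\|_1/(4\sqrt r)$ for every $e$. □

*Proof of Lemma 5.4.* Fix $f$ and a sign. For each block $B$, form a group with three levels. The cards with entry $+1$ in its column go on top, its $r$ testers in the middle, and the cards with entry $-1$ at the bottom. These groups are disjoint. Every remaining card forms a group by itself.

Order the groups arbitrarily, and order the cards within each level arbitrarily. For a second order, reverse both choices but keep the three levels of each group in place. The average of the two sign matrices vanishes except between different levels of one group.

Between these testers and other cards, the average equals $T$. Its only other entries are between top and bottom cards, and they cancel against those for the opposite sign. The eight choices of $f$ and sign therefore give averages that sum to $T$. □

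Given an ordered list of tiers, let $O(c,e)$ be $1$, $0$ or $-1$ according as $c$ is in a higher tier than $e$, the same tier, or a lower one. This matrix is the average of two total orders, obtained by reversing within tiers.

### A.3 The four games

In parts (a)–(c) the deck is a disjoint union $X\cup Y\cup N$ of $n=O(m)$ cards. The testers lie in $Y$ and the anchors in $N$. Payoffs are multiplied by $n(n-1)$, and $S$ denotes the showdown averaged over the runout.

In each game we exhibit a saddle point with the following properties, where $G_c=\partial U/\partial x_c$ at $y^\star$:

- $x^\star$ is the target on $X\cup A$, and $G_c=0$ on $X$;
- $x^\star$ is pure outside $X$, where $|G_c|\ge m$;
- $y^\star$ is 1 on $N$, 0 on $X$, and a constant $\bar y\in[1/4,3/4]$ on $Y$.

It follows that $U(x^\star,y^\star)-U(x,y^\star)\ge m\sum_{c\notin X}|\delta_c|$. The payoff formulas below give $\sum_t|F'_t|\le6n\sum_{c\notin X}|\delta_c|$. So Lemma 5.2 applies with absolute constants. By Lemma 5.1, inequality (1) follows once we show, for an absolute $c'>0$,
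$$\sum_t|F_t(\delta)|\ \ge\ c'\sqrt r\sum_{f,w}|E^X_{f,w}\delta|.\tag{3}$$

In the one-bet game, checking every card has total payoff zero, because $S$ is antisymmetric. With $y_e$ the probability of betting card $e$, we have $U=\sum_ey_eD_e(x)$, where
$$D_e(x)=\sum_{c\ne e}\big[x_c-1+S(c,e)(2x_c-1)\big],\qquad G_c=\sum_{e\ne c}y^\star_e\,\big(1+2S(c,e)\big).$$
In parts (a) and (b) we take $\kappa_w=2b_w-1$, with $x^\star=1$ on $N$ and $x^\star=0$ on $Y$.

*Proof of Theorem 4.3(a).* Take $u_1,\dots,u_{64m}\in\{\pm1\}^W$ from Lemma 5.3. Let $Y$ contain one tester for each triple $(f,j,\pm)$ and one further card, so $|Y|=512m+1$. Let $|N|=1029m/2$. Define the tournament as follows.

- For $t=(f,j,\pm)$ and $c$ in the support of some $E_{f,w}$, put $S(c,t)=\pm\sum_wu_j(w)E_{f,w}(c)$. This is $\pm1$.
- For all other $c\in X\cup N$ and $t\in Y$, put $S(c,t)=\kappa_w$ if $c=a_w$, and $S(c,t)=1$ if $c$ is not an anchor.
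- Every card of $N$ beats every card of $X$.
- Inside $Y$ the tournament is regular. Inside $N$, each card's wins and losses differ by at most one. Inside $X$ it is arbitrary.

The vector $2x^\star-1$ sums to zero on each layer, and $\sum_w\kappa_w=0$. Hence $\sum_{c\in X\cup A}S(c,t)(2x_c^\star-1)=0$ for every $t\in Y$. Each layer is missed by exactly one family $f$, so $\sum_{t\in Y}S(c,t)=128m+1$ for $c\in X$. At $x^\star$,
$$\begin{aligned}
e\in Y:&\quad D_e=-\tfrac32m-512m+(|N|-m)=0,\\
e\in X:&\quad D_e\ge-\tfrac32m-|Y|+|N|+(128m+1)-3m>0,\\
e\in N:&\quad D_e\le-\tfrac32m-|Y|+|Y|+1<0.
\end{aligned}$$
Put $\bar y=|N|/(768m+3)\in[0.66,0.67]$. Then
$$\begin{aligned}
c\in X:&\quad G_c=-|N|+\bar y\,\big(|Y|+2(128m+1)\big)=0,\\
c\in Y:&\quad G_c\le-|N|+4m+512m\bar y\le-m,\\
c\in N:&\quad G_c\ge|N|-3-\bar y|Y|\ge m.
\end{aligned}$$
This is the required saddle point. The pair $(f,j,\pm)$ has $F_t=4\sum_wu_j(w)E^X_{f,w}\delta$. Lemma 5.3 gives (3) with $r=m$ and $c'=64$. □

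*Proof of Theorem 4.3(b).* Use the test matrix with $r=1$ and $u=1$. Let $Y$ consist of its $8m$ testers and $m+1$ further cards, and let $|N|=14m$. Thus $n=26m+1$. Order the tiers as $N>X>Y$, and put
$$S=\tfrac34\,O+\tfrac14\cdot\tfrac18\,T .$$
By Lemma 5.4 this is a mixture of eighteen total orders, which are the runouts. Paired columns of $T$ cancel, and each tester column annihilates $2x^\star-1$. At $x^\star$,
$$\begin{aligned}
e\in Y:&\quad D_e=-\tfrac32m-9m+\tfrac34\cdot14m=0,\\
e\in X:&\quad D_e\ge-1+\tfrac34|Y|>0,\\
e\in N:&\quad D_e=-\tfrac32m-\tfrac14|Y|<0.
\end{aligned}$$
Put $\bar y=14m/(45m+5)$. Then
$$\begin{aligned}
c\in X:&\quad G_c=-7m+\tfrac52\bar y|Y|=0,\\
c\in Y:&\quad G_c\le-7m+\tfrac1{16}+9m\bar y\le-m,\\
c\in N:&\quad G_c=(14m-1)+7m\ge m.
\end{aligned}$$
The pair $(f,\{w\},\pm)$ has $F_t=\frac18E^X_{f,w}\delta$, which gives (3) with $r=1$. □

*Proof of Theorem 4.3(c).* After the antes, player 2 must bet one unit, and player 1 folds or calls. This is the decision in $\mathcal D$. After a call, a public card $j$ is drawn uniformly from $R'$ values. Player 2 then checks or bets one unit, and player 1 answers a bet by folding or calling.

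If $R<64$, take $r=R'=1$ and $u_1=1$. Otherwise let $r$ be the largest power of two at most $\min(R/64,m)$, let $R'=64r$, and take the $u_j$ from Lemma 5.3. In both cases $R'\le R$ and $r\ge\min(R,m)/128$.

Let $T_j$ be the test matrix with signs $u_j$ and $\kappa_w=b_w$. Let $Y$ consist of the $8m$ testers, and let $|N|=3m/2$, so $n=25m/2$. Order the tiers as $N>Y>X$, and put
$$S_j=\tfrac12\,O+\tfrac12\cdot\tfrac18\,T_j .$$
This is again a mixture of eighteen orders.

Since $|S_j|\le9/16$, calling the second bet pays $3S_j>-2$ for every pair of cards. Replacing every second-round fold by a call therefore never hurts player 1, and it does not affect the partition. The payoff becomes
$$U=\sum_{c\ne e}\Big[x_c-1+\frac{x_c}{R'}\sum_j(2+y_{j,e})\,S_j(c,e)\Big].$$

Put $x^\star=1$ on $Y\cup N$. The derivative in $y_{j,e}$ is $\frac1{R'}\sum_cx^\star_cS_j(c,e)$. Term by term, it is nonnegative for $e\in X$ and nonpositive for $e\in N$. For $e\in Y$ the sum is $\frac12\cdot\frac32m-\frac12\cdot\frac32m=0$, because tester columns annihilate $x^\star$.

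Put $\bar y=(9m-4)/(16m)$. Then
$$\begin{aligned}
c\in X:&\quad G_c=n-1-4m(2+\bar y)-\tfrac94m=0,\\
c\in Y\cup N:&\quad G_c\ge n-1-3\cdot\tfrac9{16}|N|\ge m.
\end{aligned}$$
On public card $j$, each of the $r$ pairs of type $(f,B)$ has
$$F_t=\frac1{8R'}\sum_{w\in B}u_j(w)E^X_{f,w}\delta.$$
Sum over public cards and pairs, using Lemma 5.3 when $R\ge64$. This gives (3) with $c'=1/32$. □

*Proof of Theorem 4.3(d).* The players ante one unit and draw independently from disjoint sets of cards. Player 1 either checks, giving a showdown at stake $s_0=1$, or bets to one of the stakes $1<s_1<\dots<s_d$. Player 2 answers a bet by calling or folding. All constants in this proof depend only on the stakes.

*Player 2's range.* Put $\tau_j=2/(1+s_j)$ for $0\le j\le d$, and $\tau_{d+1}=0$. The function $\psi(\tau)=\tau/(2-\tau)$ is strictly convex on $[0,1]$. It has $\psi'\in[1/2,2]$ and $\psi(\tau_j)=1/s_j$ for $j\le d$.

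Let $\psi_i$ be its tangent at $\tau_i$, and let $I_i\subseteq[0,1]$ be the interval on which $\psi_i$ is the highest of these tangents. The intervals $I_{d+1},\dots,I_0$ run from left to right and have positive length. For $1\le j\le d$, the point $\tau_j$ is interior to $I_j$.

Player 2 has tiers $Y_0<\dots<Y_{d+1}$, where $Y_i$ has probability $|I_i|$. Against stake $s_j$, the strategy $y^\star$ calls with the tiers above $Y_j$ and folds those below. It calls with $Y_j$ with probability $|I_j\cap[0,\tau_j]|/|I_j|\in(0,1)$. The total calling probability is $\tau_j$.

*Player 1's range.* Describe a card by its *profile* $\lambda_0\ge\dots\ge\lambda_{d+1}$ of winning probabilities against the tiers. Let $\Phi$ be continuous, with $\Phi(0)=0$ and slope $\lambda_i$ on $I_i$. Against $y^\star$, option $j\in\{0,\dots,d\}$ pays
$$(1-\tau_j)-s_j\tau_j+2s_j\Phi(\tau_j)=-1+2\,\Phi(\tau_j)/\psi(\tau_j).$$
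We use three kinds of cards.

- Each card of $X$ has weight $1/m$ and profile $\lambda_i=\psi'(\tau_i)/8$. Then $\Phi=\frac18\max_i\psi_i$, so all options pay the same. Under $x^\star$, card $(w,\ell)$ bets to $s_j$ with probability $\xi_j(w)/d$ and otherwise checks.
- For each $j\ge1$ there is a set $A_j$ of $m$ anchors, each of weight $1/m$, which bet to $s_j$. The map $\lambda\mapsto(\Phi(\tau_0),\dots,\Phi(\tau_d))$ is onto, because $\Phi(\tau_j)$ involves only $\lambda_j,\dots,\lambda_{d+1}$ and has a positive coefficient on $\lambda_j$. Perturb the profile of $X$ so that only $\Phi(\tau_j)$ rises, keeping the profile strictly decreasing and inside $(0,1/2)$. With this profile the anchors strictly prefer option $j$.
- For each $j\ge1$ there is one value card, which bets to $s_j$. Fix $\rho\in(1/(2-\tau_1),1)$ and give it the profile $\lambda_i=\rho\min\{1,\psi'(\tau_i)/\psi'(\tau_j)\}$. Its $\Phi$ is proportional to $\max_{i\ge j}\psi_i$, which is at most $\psi$ and equals $\psi$ at $\tau_j$. So option $j$ is optimal for it.

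Player 2 is indifferent at stake $s_j$ when the betting range wins with probability $(1+s_j)/(2s_j)=1/(2-\tau_j)$. This number lies strictly between $1/2$ and $\rho$. Against $Y_j$, the value card wins with probability $\rho$ and the other bettors with probability below $1/2$.

The other bettors have total weight $1+3/(2d)$. So some weight for the value card, independent of $m$, makes $Y_j$ indifferent. The winning probability of the range strictly decreases from tier to tier, so higher tiers strictly call and lower tiers strictly fold. After normalizing the weights, $(x^\star,y^\star)$ is a saddle point.

*Adding the tests.* For $1\le j\le d$, split $Y_j$ into $8m$ equally likely testers. Let $T^j$ be their test matrix for coordinate $j$, with $r=1$, anchors $A_j$, and $\kappa_w=b_w/d$. Its tester columns annihilate the vector $x_j^\star$ of probabilities of betting to $s_j$. Let $S^0=2\lambda-1$ be the showdown so far, and for a small constant $\eta>0$ put
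$$S=(1-\eta)\,\frac{S^0}{1-\eta}+\frac\eta d\sum_{j=1}^d\frac{T^j}8 .$$

All profiles lie in $(0,1)$. For small $\eta$, the rows of $S^0/(1-\eta)$ are therefore monotone and lie in $[-1,1]$. They are realized by inserting each card of player 1 at a random position among the tiers. Each $T^j$ is a convex combination of the test matrices with $\kappa=b$ and $\kappa=0$. By Lemma 5.4, $S$ is a mixture of orders, so the game is ranked.

The saddle point survives the change. Paired testers play alike, so player 1's payoffs against $y^\star$ are unchanged. Testers in $Y_j$ remain indifferent at stake $s_j$, and their strict preferences at other stakes persist for small $\eta$.

Apply Lemma 5.2 to the decisions of $Y_j$ at stake $s_j$, for all $j$ together. Each pair difference is a positive constant times $m^{-2}E_{f,w}(x_j-x_j^\star)$. The anchor terms total at most a constant times
$$m^{-2}\sum_j\sum_{a\in A_j}(1-x_j(a)).$$
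The loss against $y^\star$ is at least a constant times $m^{-1}$ times the same sum, so the hypothesis of the lemma holds.

By Lemma 5.1, the strategy $x$ loses at least a constant times $m^{-2}\sum_{j,w}|x_j(w,3)-\xi_j(w)/d|$. With $K$ buckets, the second part of that lemma bounds this below by a constant times $1/(mM)$, which has order $K^{-1-1/d}$. □

*Proof of Corollary 4.5.* Take the game of part (b) with $d=1$. By (1), every optimal strategy has $x_{w,3}=w/(M-1)$ for all $w$. These are $m=(n-1)/26$ distinct values. The matrix $T$ vanishes within tiers and $|T|/32<3/4$, so $\operatorname{sgn}S=O$. □

*Proof of Corollary 4.6.* For the upper bound, apply Theorem 4.1 to an optimal strategy and all decisions, with $k=n$ and $g=1$. Every hand is light, so the result is pure.

For the lower bound, take the game of part (c) with $d=1$ and $m=M\ge4$. A pure strategy has
$$\sum_w|x_{w,3}-\xi_1(w)|\ \ge\ \frac{(M/2)(M/2-1)}{M-1}\ \ge\ \frac m6 .$$
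Inequality (1) and $n=25m/2$ give the claim. □

## B SCOPE OF THE RESULTS

**Worst case.** The upper bounds apply to hold'em, but the lower bounds use constructed rankings. We do not claim that the 52-card game attains them. The constants grow polynomially with the betting tree and are too large to prescribe a practical bucket count.

**What is tight.** All three rows of Table 1 are attained by $d$ two-action decisions that share a partition. For a single decision with more than two actions, we prove tightness only for the first row. Every ranked lower bound uses a runout after the last bet, so games with no card left to deal may admit better rates.

**What is measured.** As in Anonymous (2027), the loss is that of the best bucketed strategy against an unrestricted opponent. The partition in Theorem 4.2 is built from an optimal strategy. The theorem does not say how to find the partition without solving the game, and it does not bound the exploitability of an equilibrium computed with both seats abstracted.
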